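# Monotonicity Along Loewner Chains: Powers, Exponentials, and Positive Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powers above the first, and the exponential, do not preserve the Loewner order. We determine how much is lost along an entire increasing sequence $0\preceq A_1\preceq\dots\preceq A_T$ of $n\times n$ matrices. For every positive integer $p$, a single matrix $W$ dominates all the $A_t^p$ and satisfies $\operatorname{Tr}W\le p\operatorname{Tr}A_T^p$. The constant $p$ is exactly optimal. A nonnegative nondecreasing function admits such a bound, independent of $n$ and $T$, if and only if it is doubling. For the exponential, the optimal factor is $\Theta(\log\min(n,T))$.

The question comes from the mixed packing-covering SDP algorithm of Jambulapati, Lee, Li, Padmanabhan and Tian, whose iteration bound was withdrawn because it treated the exponential as monotone. We show that, at constant accuracy, this algorithm takes $\widetilde\Theta(\sqrt d)$ iterations in the worst case over feasible instances with $d$ variables. The power inequality also gives the noncommutative Doob and Akcoglu maximal inequalities for matrices with the square of the classical constant.

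## 1 Introduction

Solvers for positive linear programs often only increase their variables. The exponential weight of each constraint then moves in one direction, so its values over a whole run are controlled by its value at one end. For semidefinite programs (SDPs) this reasoning fails, since $A\preceq B$ does not imply $e^A\preceq e^B$.

**Monotonicity in positive SDP solvers.** Jambulapati, Lee, Li, Padmanabhan and Tian [JLL+20] proposed a solver for mixed packing-covering SDPs and proved that its potential is almost nonincreasing. Their iteration count assumed that $\langle P,e^{\Phi_t}\rangle$ is monotone when $P\succeq0$ and $\Phi_t$ increases. An erratum identifies this mistake, and suggests that a bound linear in the number of variables should still hold.

**Common majorants.** Such an analysis can do without comparing the weights to each other, provided one matrix of small trace lies above all of them. Call a sequence $A_1\preceq\dots\preceq A_T$ of symmetric matrices a *chain*, and define
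$$\operatorname{maj}(X_t):=\min\{\operatorname{Tr}W:\ W\succeq X_t\text{ for all }t\}.$$
For nondecreasing $f:[0,\infty)\to[0,\infty)$, let $\Gamma(f)\in[1,\infty]$ be the least constant such that
$$\operatorname{maj}\big(f(A_t)\big)\le\Gamma(f)\operatorname{Tr}f(A_T)$$
for all positive semidefinite chains, of any length and dimension. If $f$ is operator monotone, then $W=f(A_T)$ shows that $\Gamma(f)=1$. We ask:

> For which $f$ is $\Gamma(f)$ finite? What is its value for powers, and what replaces it for the exponential?

**Our contribution.** We characterize the functions with finite $\Gamma(f)$, compute $\Gamma$ exactly for integer powers, and find the optimal order of growth for the exponential. We then use the last result to determine how fast the algorithm of [JLL+20] converges.

### 1.1 Related work

**Noncommutative maximal inequalities.** For positive sequences, $\operatorname{maj}$ is the $L_1(\ell_\infty)$ norm, from the scale used in Junge's Doob inequality [Jun02] and the ergodic theorems of Junge and Xu [JX07].

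The closest earlier result we know is Lemma 2.3 in the recent proof of the noncommutative Akcoglu theorem [Akc26]. For a monotone sequence of positive operators, it majorizes the $(q-1)$-st powers in $L_{q/(q-1)}$ with a constant depending on $q$. It rests on a multilinear Doob inequality of Hong, Li, Ricard and Wang [HLRW26, Proposition 4.4], whose proof pays one Doob constant per factor. We therefore do not claim as new that powers admit some dimension-free majorization. What is new here is the exact constant, the classification of all $f$, and the exponential case. Our proofs use no martingale inequality, and Doob's inequality follows from them.

Our lower bounds use three classical devices: the extremal functions of Gohberg and Krupnik for the Riesz projection [GK68], transference to Toeplitz matrices (see [NR11]), and the logarithmic growth of triangular truncation [KP70].

**Positive semidefinite programming.** Width-independent solvers are known for packing SDPs [JY11, ALO16, PTZ16]. See [JLM+23] for the difficulties beyond that class and for a tractable special case. The algorithm of [JLL+20], and its division of iterations into fast and slow ones, descend from [You01, MRWZ16]. Our averaging argument and hard instance in Section 5 are in the spirit of the electrical flow analysis of [CKM+11].

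### 1.2 Technical challenges

**A common upper bound is not enough.** Let $\delta=m^{-1/2}$, and let $X_j=\frac12(e_0+\sqrt\delta e_j)(e_0+\sqrt\delta e_j)^\top$ for $j\in[m]$. Every $X_j$ lies below $A=\operatorname{diag}(1,\delta,\dots,\delta)$, and $\operatorname{Tr}A^2=2$. However, $(X_j^2)_{jj}\ge\delta/4$, so $\operatorname{maj}(X_j^2)\ge\sqrt m/4$. A proof must therefore use that the matrices are totally ordered.

**Chaining loses too much.** Golden-Thompson gives $\|e^{B/2}-e^{A/2}\|_F^2\le\operatorname{Tr}e^B-\operatorname{Tr}e^A$ for $A\preceq B$. This invites the dyadic argument of Rademacher and Menshov, but that argument loses two logarithms and the truth is one.

### 1.3 Our approach

**Putting the dual variable inside the potential.** By duality we must bound $\sum_t\langle M_t,f(A_t)\rangle$, where $M_t\succeq0$ and $\sum_tM_t=I$. Let $N$ be the part of $I$ that is not yet used at a given time. The potentials
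$$\operatorname{Tr}\big[(A(I-\lambda N))^p\big]\qquad\text{and}\qquad\operatorname{Tr}\exp(A-\lambda N)$$
increase both when $A$ grows and when $N$ shrinks. This bounds a perturbed version of our sum, at a cost of $1/\lambda$.

**Removing the perturbation.** We need $\lambda=0$, where that bound is infinite. We recover the value at $0$ from the values at positive $\lambda$ by interpolating at the nodes of M. Riesz's proof of Bernstein's inequality. For powers, this gives the exact constant.

### 1.4 Our results

**Theorem 1.1 (Powers).** *For every positive integer $p$, we have $\Gamma(x^p)=p$. For real $p\ge1$, we have $\lfloor p\rfloor\le\Gamma(x^p)\le\lceil p\rceil$.*

**Theorem 1.2 (Classification).** *A nondecreasing $f:[0,\infty)\to[0,\infty)$ has $\Gamma(f)<\infty$ if and only if there is an $R$ with $f(2x)\le Rf(x)$ for all $x>0$.*

**Theorem 1.3 (Exponential).** *Let $H_1\preceq\dots\preceq H_T$ be symmetric $n\times n$ matrices, not necessarily positive, and let $m=\max\{3,\min(n,T)\}$. Then*
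$$\operatorname{maj}(e^{H_t})\le\big(\log m+\log\log m+O(1)\big)\operatorname{Tr}e^{H_T}.$$
*A factor $\Omega(\log m)$ is necessary, even for positive semidefinite chains.*

**Applications.** The scalar Doob and Akcoglu inequalities in $L_r$ have constant $r/(r-1)$.

**Corollary 1.4 (Maximal inequalities).** *Let $1<r<\infty$ and $X\succeq0$. Suppose that, for $t\in[T]$, either*

1. *$X_t=\mathcal E_tX$, for an increasing sequence of trace-preserving conditional expectations $\mathcal E_t$; or*
2. *$X_t=\frac1t\sum_{k=0}^{t-1}S^kX$, for a positivity-preserving linear contraction $S$ of the Schatten $r$-norm.*

*Then some $W$ satisfies $W\succeq X_t$ for all $t$ and $\|W\|_r\le\big(\frac r{r-1}\big)^2\|X\|_r$.*

The order $(r-1)^{-2}$ cannot be improved [JX05, JX07].

The next statement concerns the algorithm of [JLL+20], which we recall with its notation in Section 2.3. There $d$ is the number of variables, $\rho$ is the width, and $L=\log(nd\rho)$.

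**Theorem 1.5 (Iteration count).** *Run the algorithm on an instance with a feasible point $x^*$, and let $\kappa=\min\{d,\lambda_{\max}(\sum_ix_i^*C_i)\}$.*

1. *There are $O(L^4\epsilon^{-3})$ slow iterations.*
2. *There are $O(\sqrt\kappa\,L^4\epsilon^{-9/2})$ iterations in total.*
3. *For $\epsilon=1/20$ and infinitely many $d$, some feasible instance with $n=O(\sqrt d)$ and $\rho=O(d\log^2d)$ requires $\Omega(\sqrt d/\log d)$ iterations.*

Thus the total number of slow iterations claimed in [JLL+20] is correct up to one logarithm, while the claim for fast iterations is false.

The paper is organized as follows.

- **Section 2** gives the telescoping lemma and recalls the algorithm.
- **Section 3** proves Theorems 1.1 and 1.2.
- **Section 4** proves Theorem 1.3 and a weighted version of it.
- **Section 5** proves Theorem 1.5.
- **Section 6** lists open problems, and **Appendix A** proves Corollary 1.4.

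## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\langle A,B\rangle=\operatorname{Tr}AB$. The operator, Frobenius and Schatten $r$-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. Logarithms are natural. We work with real symmetric matrices, and the upper bounds hold with the same proofs for Hermitian ones.

### 2.2 Useful facts

**Matrix facts.** The following are standard [Bha97].

- If $A\preceq B$ and $f$ is nondecreasing, then $\operatorname{Tr}f(A)\le\operatorname{Tr}f(B)$.
- The functions $x^\theta$ for $0<\theta\le1$, and $x/(x+c)$ for $c>0$, are operator monotone on $[0,\infty)$.
- For symmetric $A$ and $B$, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$ (Golden-Thompson).
- For any complex matrix $X$, the operator and Frobenius norms of $e^X$ are at most those of $e^{(X+X^*)/2}$ [Bha97, Theorem IX.3.1].

**Duality.** For $M\succ0$, semidefinite duality gives
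$$\min\{\langle M,W\rangle: W\succeq X_t\ \forall t\}=\max\Big\{\sum_t\langle M_t,X_t\rangle: M_t\succeq0,\ \sum_tM_t=M\Big\}.\tag{1}$$
Both problems are strictly feasible, so both optima are attained.

**Trigonometry.** Let $\theta_j=(2j-1)\pi/(2p)$ for $j\in[p]$. The identity $\prod_{k=0}^{p-1}2\sin(x+k\pi/p)=2\sin px$ and its second logarithmic derivative give
$$\prod_{j=1}^p\sin\theta_j=2^{1-p},\qquad\prod_{k=1}^{p-1}\sin\frac{k\pi}p=p\,2^{1-p},\qquad\sum_{j=1}^p\frac1{\sin^2\theta_j}=p^2.\tag{2}$$

### 2.3 Setup

**The potentials.** Given $M_t$ as in (1), put $N(t)=\sum_{s>t}M_s$ for $t=0,\dots,T$, and interpolate linearly. Then $0\preceq N(\tau)\preceq M$, $N(T)=0$, and $N'(\tau)=-M_t$ on $(t-1,t)$.

**Lemma 2.1 (Telescoping).** *Let $(A_t)$ be a chain, and let $\varphi(A,N)$ be nonnegative and nondecreasing in $A$. Then*
$$\sum_{t=1}^T\big[\varphi(A_t,N(t))-\varphi(A_t,N(t-1))\big]\le\varphi(A_T,0).$$

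*Proof.* The subtracted term is at least $\varphi(A_{t-1},N(t-1))$ when $t\ge2$, and at least $0$ when $t=1$. ∎

**The algorithm of [JLL+20].** The input consists of positive semidefinite matrices $P_i\ne0$ and $C_i$, for $i\in[d]$, of dimensions at most $n$, and an accuracy $\epsilon\in[(nd)^{-3},1/20]$. Write $P(x)=\sum_ix_iP_i$ and $C(x)=\sum_ix_iC_i$. A point $x^*\ge0$ is *feasible* if
$$P(x^*)\preceq(1-\epsilon)I\quad\text{and}\quad C(x^*)\succeq I.$$
The width is $\rho=\max_i\|C_i\|/\|P_i\|$, and as in [JLL+20] we take $\rho\ge1$. Set
$$L=\log(nd\rho)\ge1,\qquad K=\frac{4L}\epsilon,\qquad\alpha=\frac1{8K},\qquad x^0_i=\frac1{d\|P_i\|}.$$
Let $\Phi_t=P(x^t)$ and $\Psi_t=C(x^t)$. While $\lambda_{\max}(\Phi_t)\le K$ and $\lambda_{\min}(\Psi_t)\le K$, iteration $t$ does the following.

1. Compute $p_i^t=\langle P_i,e^{\Phi_t}\rangle/\operatorname{Tr}e^{\Phi_t}$ and $c_i^t=\langle C_i,e^{-\Psi_t}\rangle/\operatorname{Tr}e^{-\Psi_t}$.
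2. Set $\delta_i^t=\frac12(1-p_i^t/c_i^t)$ if $p_i^t\le(1-\frac\epsilon2)c_i^t$, and $\delta_i^t=0$ otherwise.
3. If $\delta^t=0$, report infeasibility. Otherwise set $x_i^{t+1}=(1+\alpha\delta_i^t)x_i^t$.

An iteration is *slow* if $c_i^t<3p_i^t$ for all $i$, and *fast* otherwise.

## 3 Power Potential Analysis

If $p\le p'$ and $(A_t)$ is a positive semidefinite chain, then so is $(A_t^{p/p'})$. Hence $\Gamma(x^p)\le\Gamma(x^{p'})$, and it suffices to prove Theorem 1.1 for integers $p$.

### 3.1 Upper bound

**Lemma 3.1 (Removing the perturbation).** *Let $A\succeq0$ and $0\preceq N\preceq I$, and define $Q_\theta(A,N)=A\big((I-\sin^2\theta\,N)A\big)^{p-1}$. Then*
$$A^p\preceq\sum_{j=1}^pQ_{\theta_j}(A,N).$$

*Proof.* This is Fejér's inequality for nonnegative trigonometric polynomials. With $G=I-\sin^2\theta\,N\succeq0$, we have
$$Q_\theta=A^{1/2}(A^{1/2}GA^{1/2})^{p-1}A^{1/2}\succeq0.$$
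So for any vector $v$, the function $q(\theta)=v^\top Q_\theta v$ is a nonnegative trigonometric polynomial of degree at most $p-1$ in $2\theta$. By the Fejér-Riesz theorem, $q(\theta)=|\sum_{k=0}^{p-1}a_ke^{2ik\theta}|^2$. The $p$ points $2\theta_j$ are equally spaced on the circle, so Cauchy-Schwarz gives
$$v^\top A^pv=q(0)\le p\sum_k|a_k|^2=\sum_jq(\theta_j).\qquad∎$$

*Proof that $\Gamma(x^p)\le p$.* Take $M_t\succeq0$ with sum $I$, and fix $\theta\in(0,\pi)$. Apply Lemma 2.1 to
$$\varphi(A,N)=\operatorname{Tr}\big[(AG)^p\big]=\operatorname{Tr}\big[(G^{1/2}AG^{1/2})^p\big],\qquad G=I-\sin^2\theta\,N.$$
On $(t-1,t)$, the derivative of $\varphi(A_t,N(\tau))$ is $p\sin^2\theta\,\langle M_t,Q_\theta(A_t,N(\tau))\rangle$. Therefore
$$\sum_t\int_{t-1}^t\langle M_t,Q_\theta(A_t,N(\tau))\rangle\,d\tau\le\frac{\operatorname{Tr}A_T^p}{p\sin^2\theta}.$$
Sum this over $\theta=\theta_1,\dots,\theta_p$. Lemma 3.1 and (2) give
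$$\sum_t\langle M_t,A_t^p\rangle\le\frac{\operatorname{Tr}A_T^p}p\sum_j\frac1{\sin^2\theta_j}=p\operatorname{Tr}A_T^p.$$
The claim follows from (1). ∎

### 3.2 Lower bound

We work on the unit circle with normalized measure. Let $\Pi$ be the projection onto nonnegative frequencies. For $h\in L^{2p}$, put
$$\mathcal T_hg=\Pi(|h|^2g),\qquad\Lambda(h)=\int(\mathcal T_h^{p-1}\Pi h)\,\bar h.$$
By M. Riesz's theorem, $\Pi$ is bounded on $L^r$ for $1<r<\infty$. With Hölder's inequality, this shows that $\mathcal T_h^k\Pi h\in L^{2p/(2k+1)}$ for $k\le p-1$, and that $\Lambda$ is continuous on $L^{2p}$.

**Lemma 3.2 (Transference).** *If $h\in L^{2p}$ has real Fourier coefficients, then $\Lambda(h)\le\Gamma(x^p)\int|h|^{2p}$.*

*Proof.* By continuity, assume that $h$ is a trigonometric polynomial of degree $r$. Let $w$ be the sequence of Fourier coefficients of $|h|^2$. Define $\xi_s\in\ell^2(\mathbb Z)$ by $\xi_s(k)=\hat h(s-k)$, so that $\xi_s^\top\xi_{s'}=w(s-s')$.

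The matrices $B_t=\sum_{s=t}^m\xi_s\xi_s^\top$ involve finitely many coordinates and form a chain $B_m\preceq\dots\preceq B_1$. Expanding the power,
$$(B_t^p)_{tt}=\sum_{0\le s_1,\dots,s_p\le m-t}\hat h(s_1)\,w(s_1-s_2)\cdots w(s_{p-1}-s_p)\,\hat h(s_p).$$
This equals $\Lambda(h)$ when $m-t\ge2pr$, because the upper limit then excludes no nonzero term. Hence $\operatorname{maj}(B_t^p)\ge(m-2pr)\Lambda(h)$. Similarly,
$$\operatorname{Tr}B_1^p=\sum_{s_1,\dots,s_p\in[m]}w(s_1-s_2)\cdots w(s_p-s_1)=m\int|h|^{2p}+O_{h,p}(1).$$
Let $m\to\infty$. ∎

*Proof that $\Gamma(x^p)\ge p$.* For $z=e^{i\vartheta}$ with $|\vartheta|<\pi$, let $\zeta=|\cot(\vartheta/2)|$ and $\sigma=\operatorname{sgn}\vartheta$. For $0\le b<1$, the function
$$u_b=\Big(\frac{1+z}{1-z}\Big)^b=\zeta^be^{i\sigma\pi b/2}$$
lies in the Hardy space $H^r$ whenever $rb<1$, and takes the value $1$ at the origin. Thus $\Pi u_b=u_b$ and $\Pi\bar u_b=1$. For $0<c<1$ and real $\gamma$, writing $\zeta^ce^{i\sigma\gamma}$ as a combination of $u_c$ and $\bar u_c$ gives
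$$\Pi(\zeta^ce^{i\sigma\gamma})=\frac{\sin(\pi c/2+\gamma)}{\sin\pi c}\,u_c+\frac{\sin(\pi c/2-\gamma)}{\sin\pi c}.\tag{3}$$

Let $0<a<1/p$, and take $h=\zeta^{a/2}e^{i\sigma(\pi/2-\pi a/4)}\in L^{2p}$. Its Fourier coefficients are real because $h(\bar z)=\overline{h(z)}$. By (3), for $a+b<1$,
$$\Pi h=\frac{u_{a/2}}{\sin(\pi a/2)}+\text{const},\qquad\mathcal T_hu_b=\frac{\sin\pi(b+a/2)}{\sin\pi(b+a)}\,u_{b+a}+\text{const}.$$
Iterating,
$$\mathcal T_h^{p-1}\Pi h=\beta\,u_{(p-1/2)a}+\sum_{k=0}^{p-1}\beta_ku_{ka},\qquad\beta=\frac{\prod_{k=1}^{p-1}\sin(\pi ka)}{\prod_{k=1}^p\sin(\pi(k-\frac12)a)}.$$

Now let $a\uparrow1/p$. Every use of (3) has $a/2\le c\le1-\frac1{2p}$, so the $\beta_k$ stay bounded. So do the integrals $\int|u_{ka}h|=\int\zeta^{(k+1/2)a}$ for $k\le p-1$. Hence
$$\Lambda(h)=\beta\sin(\pi pa/2)\int\zeta^{pa}+O(1).$$
Here $\int\zeta^{pa}=\int|h|^{2p}\to\infty$, and $\beta\to p$ by (2). Lemma 3.2 completes the proof of Theorem 1.1. ∎

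### 3.3 Generalizing to doubling functions

The following chain gives the lower bounds in both Theorem 1.2 and Theorem 1.3.

**Lemma 3.3 (Star chain).** *Let $m\ge1$, $0<2y\le x\le4y$ and $0<\delta\le1$. There is a positive semidefinite chain $A_1,\dots,A_m$ in dimension $m+1$ such that, for every nondecreasing $f\ge0$,*
$$\operatorname{maj}(f(A_t))\ge\frac{\delta\log^2(m+1)}{500}f(x),\qquad\operatorname{Tr}f(A_m)\le f(x+2y\delta)+mf(y).$$

*Proof.* Let $\eta=\sqrt{\delta/m}$ and $s_t=e_1+\dots+e_t$, and set
$$A_t=x\,e_0e_0^\top+y\sum_{j=1}^t(e_j+\eta e_0)(e_j+\eta e_0)^\top.$$
The compression of $A_t$ to $e_0^\perp$ is at most $yI$. By interlacing, every eigenvalue except the largest is at most $y$.

The largest eigenvalue satisfies $\lambda\ge x\ge2y$. The eigenvalue equations show that its eigenvector is $v=e_0+\gamma s_t$, where
$$\gamma=\frac{y\eta}{\lambda-y}\le\eta,\qquad\lambda=x+ty\eta(\gamma+\eta)\le x+2y\delta\le6y.$$
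This proves the trace bound. It also gives $\gamma\ge\eta/5$ and $\|v\|^2\le2$, so $f(A_t)\succeq\frac12f(x)vv^\top$.

The triangular matrix with columns $s_1,\dots,s_m$ has singular values $\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)^{-1}\ge\frac m{\pi k}$, for $k\in[m]$. Its polar decomposition gives an orthonormal basis $(o_t)$ of $e_0^\perp$ with $\sum_to_t^\top s_t\ge\frac m\pi\log(m+1)$. By Cauchy-Schwarz, every majorant $W$ satisfies
$$\operatorname{Tr}W\ge\sum_to_t^\top f(A_t)o_t\ge\frac{f(x)\eta^2}{50}\sum_t(o_t^\top s_t)^2\ge\frac{\delta\log^2(m+1)}{50\pi^2}f(x).\qquad∎$$

*Proof of Theorem 1.2.* **Sufficiency.** Suppose $f(2x)\le Rf(x)$ with $R\ge1$, and choose an integer $p$ with $2^p\ge2R$. Let $\phi_k(x)=2x/(x+2^k)$, and define
$$g(x)=\sum_{k\in\mathbb Z}\big(f(2^{k+1})-f(2^k)\big)\phi_k(x)^p.$$
Let $f_0$ equal $f(0)$ at $0$ and $f(0+)$ elsewhere. Since $\phi_k(x)\ge1$ when $2^k\le x$, we have $f\le f_0+g$. Splitting the sum at $2^k=x$ gives
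$$g(x)\le2^pf(2x)+\sum_{j\ge0}R^{j+2}f(x)\,2^{p(1-j)}\le3\cdot2^pR^2f(x).$$

Each $(\phi_k(A_t))_t$ is a chain, so Theorem 1.1 applies to each term of $g$. Adding the majorants gives $\operatorname{maj}(g(A_t))\le p\operatorname{Tr}g(A_T)$. The ranges of the $A_t$ are nested, so $f_0(A_t)\preceq f_0(A_T)$. Hence $\Gamma(f)\le1+3p2^pR^2$.

**Necessity.** Suppose $C=\Gamma(f)<\infty$, and let $J=\lceil2000C\rceil+1$. Assume, for a contradiction, that $f(2y)>e^Jf(y)$ for some $y>0$. For $k\ge J$ put
$$\delta_k=2000C/k^2,\qquad x_J=2y,\qquad x_{k+1}=x_k+2y\delta_k.$$
Since $\sum_{k\ge J}\delta_k\le1$, every $x_k$ is at most $4y$.

We show by induction that $f(x_k)\ge e^{k-J}f(2y)$. Given this for $k$, take $m=\lfloor e^k\rfloor$, so that $mf(y)\le f(x_k)$ and $\log(m+1)\ge k$. Lemma 3.3, with $x=x_k$ and $\delta=\delta_k$, gives
$$4Cf(x_k)\le C\big(f(x_{k+1})+f(x_k)\big).$$
Thus $f(x_{k+1})\ge3f(x_k)$, which completes the induction. It follows that $f(4y)=\infty$, a contradiction. ∎

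## 4 Exponential Potential Analysis

The perturbed exponential is not a polynomial in the perturbation. We replace Lemma 3.1 by a version for entire functions.

### 4.1 Removing the perturbation

**Lemma 4.1.** *Let $F$ be an entire function with values in a complex Hilbert space. Suppose that $\|F(y)\|\le\gamma/|y|$ for real $y\ne0$, and that $\|F(z)\|\le\beta$ for $|\operatorname{Im}z|\le s$. Then for every $\omega\ge1/s$,*
$$\|F(0)\|\le\omega\gamma+4\beta e^{-\omega s}.$$

*Proof.* Integrate
$$\frac1{2\pi i}\cdot\frac{F(z)e^{-z^2/(2s^2)}}{z\cos\omega z}$$
around the rectangle $|\operatorname{Im}z|\le s$, $|\operatorname{Re}z|\le k\pi/\omega$, and let the integer $k$ tend to infinity. On the vertical sides $|\cos\omega z|\ge1$, so their contribution tends to zero. On the horizontal sides $|z\cos\omega z|\ge s\sinh\omega s$, so their contribution has norm at most
$$\frac{\beta\sqrt{2e/\pi}}{\sinh\omega s}\le4\beta e^{-\omega s}.$$

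The pole at $0$ contributes $F(0)$. The other poles are $y_j=(j-\frac12)\pi/\omega$ for $j\in\mathbb Z$, and each contributes a vector of norm at most $\gamma/(\omega y_j^2)$. Finally, $\sum_jy_j^{-2}=\omega^2$. ∎

### 4.2 Weighted majorant bound

**Lemma 4.2.** *Let $(H_t)$ be a chain, $M\succ0$, $s>0$ and $\omega\ge1/s$. Put $B=H_T+s^2M$ and*
$$\beta^2=\min\big\{\operatorname{Tr}M\cdot\|e^B\|,\ T\|M\|\operatorname{Tr}e^B\big\}.$$
*There is a $W$ with $W\succeq e^{H_t}$ for all $t$ and*
$$\langle M,W\rangle^{1/2}\le\omega(\operatorname{Tr}e^{H_T})^{1/2}+4\beta e^{-\omega s}.$$

*Proof.* Take $M_t\succeq0$ with sum $M$. Define an entire function $F$ with values in $L^2([0,T];\mathbb C^{n\times n})$, where matrices carry the Frobenius norm, by
$$F(z)(\tau)=\exp\big(\tfrac12(H_t-z^2N(\tau))\big)M_t^{1/2}\qquad\text{for }\tau\in(t-1,t).$$
Then $\|F(0)\|^2=\sum_t\langle M_t,e^{H_t}\rangle$.

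For real $y$, Lemma 2.1 with $\varphi(H,N)=\operatorname{Tr}e^{H-y^2N}$ gives
$$y^2\|F(y)\|^2=\sum_t\int_{t-1}^t\frac d{d\tau}\operatorname{Tr}e^{H_t-y^2N(\tau)}\,d\tau\le\operatorname{Tr}e^{H_T}.$$

For $|\operatorname{Im}z|\le s$ we have $-\operatorname{Re}z^2\le s^2$, so the Hermitian part of $H_t-z^2N(\tau)$ is at most $B$. By the last matrix fact in Section 2.2, $\|F(z)(\tau)\|_F^2$ is at most both $\|e^B\|\operatorname{Tr}M_t$ and $\|M\|\operatorname{Tr}e^B$. Hence $\|F(z)\|\le\beta$. Now apply Lemma 4.1 and (1). ∎

### 4.3 Proof of Theorem 1.3

Apply Lemma 4.2 with $M=I$ and $s=\omega=\sqrt{\log(m\log m)}\ge1$. Then $\beta^2\le me^{\omega^2}\operatorname{Tr}e^{H_T}$, so
$$\frac{\operatorname{maj}(e^{H_t})}{\operatorname{Tr}e^{H_T}}\le\Big(\omega+\frac4{\sqrt{\log m}}\Big)^2=\log m+\log\log m+O(1).$$

For the lower bound, take the chain of Lemma 3.3 of length $k$, with $y=\log(k+1)$, $x=2y$ and $\delta=1/(2y)$. It has dimension $k+1$ and satisfies
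$$\operatorname{maj}(e^{A_t})\ge\frac{y\,e^{2y}}{1000},\qquad\operatorname{Tr}e^{A_k}\le(e+1)e^{2y}.\qquad∎$$

Solvers use normalized weights, for which we record the following consequence.

**Corollary 4.3 (Gibbs states).** *Let $(H_t)$ be a chain and $z_t=\operatorname{Tr}e^{H_t}$. Then*
$$\operatorname{maj}(e^{H_t}/z_t)=O(\log2n)\cdot\big(1+\log(z_T/z_1)\big).$$

*Proof.* Let $W_t$ majorize $e^{H_1},\dots,e^{H_t}$, with $\operatorname{Tr}W_t=O(\log2n)z_t$. Set $W=\sum_t(z_t^{-1}-z_{t+1}^{-1})W_t$, where $z_{T+1}^{-1}=0$. Then $W\succeq e^{H_t}/z_t$ for every $t$. The trace bound follows from $1-z_t/z_{t+1}\le\log(z_{t+1}/z_t)$ for $t<T$. ∎

## 5 Convergence Analysis

Fix a feasible point $x^*$ and any finite initial sequence of iterations. At each of them $\lambda_{\max}(\Phi_t)\le K$, so $x_i^t\le Kd\,x_i^0$. Since $1+\alpha\delta\ge e^{\alpha\delta/2}$ for $0\le\delta\le\frac12$, every coordinate satisfies
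$$\sum_t\delta_i^t\le D:=\tfrac2\alpha\log(Kd)+\tfrac12=O(L^2/\epsilon).\tag{4}$$

For each $i$, either $\delta_i^t=0$ and $p_i^t>(1-\frac\epsilon2)c_i^t$, or else $p_i^t=(1-2\delta_i^t)c_i^t$. In both cases,
$$(1-\tfrac\epsilon2)c_i^t\le p_i^t+2\delta_i^tc_i^t,\qquad\sqrt{(1-\tfrac\epsilon2)c_i^t}\le\sqrt{p_i^t}+2\delta_i^t\sqrt{c_i^t}.\tag{5}$$
Feasibility gives $\sum_ix_i^*c_i^t\ge1$ and $\sum_ix_i^*p_i^t\le1-\epsilon$. With the first inequality in (5), this yields
$$\sum_ix_i^*\delta_i^tc_i^t\ge\epsilon/4.\tag{6}$$
In particular, the algorithm never reports infeasibility.

### 5.1 Slow iterations

*Proof of Theorem 1.5(1).* The matrices $\Phi_t$ form a chain between $0$ and $KI$. Corollary 4.3 gives a $W\succeq0$ with $\operatorname{Tr}W=O(LK)$ and $p_i^t\le\langle P_i,W\rangle$ for all $i$ and $t$. Summing (6) over the slow iterations and using (4),
$$\frac\epsilon4\,\#\{\text{slow iterations}\}\le3D\sum_ix_i^*\langle P_i,W\rangle\le3D\operatorname{Tr}W=O(L^4/\epsilon^2).\qquad∎$$

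### 5.2 Iteration bound

The numbers $z_t=\operatorname{Tr}e^{-\Psi_t}$ are nonincreasing and lie in $[e^{-K},n]$. Split the iterations into $O(L/\epsilon^2)$ intervals, called *phases*, within each of which $z_t$ varies by a factor of at most $e^{\epsilon/4}$.

**Lemma 5.1.** *For each phase there is a $W$ with $W\succeq e^{-\Psi_t}/z_t$ throughout the phase and $\langle C(x^*),W\rangle=O(\kappa L^2/\epsilon)$.*

*Proof.* Let $M=I+\Psi_0$. Feasibility gives $x_i^*\le1/\|P_i\|=dx_i^0$, so $C(x^*)\preceq d\Psi_0$. Hence $C(x^*)\preceq\kappa M$. Also $\Psi_0\preceq\rho I$, so $\operatorname{Tr}M\le2e^L$.

Let $a$ be the first iteration of the phase. Apply Lemma 4.2 to the matrices $-\Psi_t$ in reverse order, with $s^2=\epsilon/4=L/K$ and $\omega=L/s$. Here $B\preceq s^2I-(1-s^2)\Psi_a$ and $\lambda_{\min}(\Psi_a)\le K$, so $\|e^B\|\le e^{1+L}z_a$. Therefore $4\beta e^{-\omega s}\le10\sqrt{z_a}$.

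We obtain a majorant $W'$ of the $e^{-\Psi_t}$ with $\langle M,W'\rangle\le(\omega+10)^2z_a$. Take $W=e^{\epsilon/4}W'/z_a$. ∎

*Proof of Theorem 1.5(2).* Consider a phase of length $\ell$, and let $V_t=e^{-\Psi_t/2}/\sqrt{z_t}$. Let $\bar V$ and $\bar p_i$ be the averages of $V_t$ and $p_i^t$ over the phase. For $r\le t$ in the phase, Golden-Thompson gives
$$\langle V_r,V_t\rangle\ge\frac{\operatorname{Tr}e^{-(\Psi_r+\Psi_t)/2}}{\sqrt{z_rz_t}}\ge\sqrt{\frac{z_t}{z_r}}\ge1-\frac\epsilon8.$$
Therefore $\sum_ix_i^*\|C_i^{1/2}\bar V\|_F^2\ge\|\bar V\|_F^2\ge1-\epsilon/8$.

Note that $\sqrt{c_i^t}=\|C_i^{1/2}V_t\|_F$. Average the second inequality in (5) over the phase. With (4) and the matrix $W$ of Lemma 5.1, this gives
$$\sqrt{1-\tfrac\epsilon2}\,\|C_i^{1/2}\bar V\|_F\le\sqrt{\bar p_i}+\frac{2D}\ell\sqrt{\langle C_i,W\rangle}.$$
Take the $\ell_2$ norm over $i$, with weights $x_i^*$:
$$\sqrt{(1-\tfrac\epsilon2)(1-\tfrac\epsilon8)}\le\sqrt{1-\epsilon}+\frac{2D}\ell\sqrt{\langle C(x^*),W\rangle}.$$
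The left side exceeds $\sqrt{1-\epsilon}$ by at least $\epsilon/6$. Hence $\ell=O(\sqrt\kappa L^3\epsilon^{-5/2})$. Multiplying by the number of phases proves the claim. ∎

### 5.3 A matching instance

*Proof of Theorem 1.5(3).* Let $\epsilon=1/20$, let $m$ be large, and put $\eta^2=1/(m\log^2m)$. For $v=(v_0,\dots,v_{m-1})$, write $y_0=v_0$, $y_k=v_k/\eta$ for $0<k<m$, and $y_m=0$. The instance has $d=m+m^2$ variables of two kinds.

- For $k\in[m]$, *link* $k$ has $P_k=e_ke_k^\top$ and $v^\top C_kv=4m(y_{k-1}-y_k)^2$.
- Each of $m^2$ *background* variables has $P_i=e_0e_0^\top$ and $v^\top C_iv=\frac1{2m}\sum_{k=1}^{m-1}y_k^2$.

Thus $n=m+1$, $\rho=8m/\eta^2$ and $K=\Theta(\log m)$, and every variable starts at $1/d$.

Giving weight $\frac12$ to each link and $0$ to the background is feasible, because Cauchy-Schwarz gives
$$2m\sum_k(y_{k-1}-y_k)^2\ge2\max_ky_k^2\ge\|v\|^2.$$
Let $X$ be the total background weight at time $t$. Then $\frac12\le X\le\lambda_{\max}(\Phi_t)$.

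**Updates spread slowly.** Suppose that no link beyond $j\ge0$ has been updated before iteration $t$. Let $v$ be a unit eigenvector of $\Psi_t$ with eigenvalue $\lambda\le3K$. For $j<k<m$, the eigenvalue equation reads
$$y_{k-1}+y_{k+1}=(2+h)y_k,\qquad h=\frac d{4m}\Big(\frac X{2m}-\lambda\eta^2\Big)\ge\frac1{32}.$$
Since $y_m=0$, backward induction gives $|y_{k-1}|\ge\frac{33}{32}|y_k|$ for $j<k\le m$. Also $|y_j|\le1/\eta$.

Each eigenvector with $\lambda>3K$ has weight at most $e^{-2K}$ in $e^{-\Psi_t}/z_t$. Hence every link $k>j$ satisfies
$$c_k^t\le2\rho\,(33/32)^{-2(k-1-j)}+m\rho e^{-2K},\qquad p_k^t\ge\frac{e^{-K}}{m+1}.$$
Since $e^K=(nd\rho)^{80}$, there is an $r=O(\log m)$ such that $c_k^t\le p_k^t$ whenever $k>j+r$. Those links are not updated in iteration $t$. So link $m$ still has weight $1/d$ at every time $t<m/r$.

**The last link is needed.** At such a time, test $\Psi_t$ on the vector with $y_0=\dots=y_{m-1}=1$. This gives
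$$\lambda_{\min}(\Psi_t)\le\frac4m+\frac X2\le\frac34\lambda_{\max}(\Phi_t).\tag{7}$$
So none of these iterates is an approximate solution.

It remains to check that the loop cannot stop. By [JLL+20, Theorem 4.3], which the erratum does not affect, the potential
$$(1-\epsilon)\log\operatorname{Tr}e^{\Phi_t}+\log\operatorname{Tr}e^{-\Psi_t}$$
rises by at most $(nd\rho)^{-15}$ per iteration. It starts at no more than $2\log n+1$. For $t<m/r$ we therefore have $(1-\epsilon)\lambda_{\max}(\Phi_t)-\lambda_{\min}(\Psi_t)\le2\log n+2$. With (7), both eigenvalues are at most $10\log n+10<K$. The algorithm thus runs for at least $m/r=\Omega(\sqrt d/\log d)$ iterations. ∎

## 6 Future work

**Non-integer powers.** For non-integer $p$ we have determined $\Gamma(x^p)$ only to within $1$. Is it always equal to $p$? Lemma 3.1 is the step that needs an integer.

**The constant for the exponential.** The two bounds in Theorem 1.3 differ by a constant factor. We do not know the optimal coefficient of $\log m$.

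**Dependence on accuracy.** Theorem 1.5 is tight in $d$ up to logarithms, but we have no matching lower bound in $\epsilon$. Its third part concerns only the algorithm of [JLL+20].

## References

- [Akc26] *Akcoglu's maximal ergodic theorem on non-commutative $L_p$-spaces.* arXiv:2612.15450, 2026.
- [ALO16] Z. Allen-Zhu, Y. T. Lee, L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016.
- [Bha97] R. Bhatia. *Matrix Analysis.* Springer, 1997.
- [CKM+11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
- [GK68] I. Gohberg, N. Krupnik. Norm of the Hilbert transformation in the $L_p$ space. *Funct. Anal. Appl.* 2, 1968.
- [HLRW26] G. Hong, W. Li, É. Ricard, L. Wang. Noncommutative maximal inequalities for polynomial ergodic averages. arXiv:2610.06455, 2026.
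- [JLL+20] A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan, K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830, version with erratum.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- [Jun02] M. Junge. Doob's inequality for non-commutative martingales. *J. Reine Angew. Math.* 549, 2002.
- [JX05] M. Junge, Q. Xu. On the best constants in some non-commutative martingale inequalities. *Bull. London Math. Soc.* 37, 2005.
- [JX07] M. Junge, Q. Xu. Noncommutative maximal ergodic theorems. *J. Amer. Math. Soc.* 20, 2007.
- [JY11] R. Jain, P. Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS 2011.
- [KP70] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
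- [MRWZ16] M. Mahoney, S. Rao, D. Wang, P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\widetilde O(\epsilon^{-3})$ time. ICALP 2016.
- [NR11] S. Neuwirth, É. Ricard. Transfer of Fourier multipliers into Schur multipliers and sumsets in a discrete group. *Canad. J. Math.* 63, 2011.
- [PTZ16] R. Peng, K. Tangwongsan, P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.
- [You01] N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.

## A Maximal inequalities

The martingale case follows the classical argument of Garsia and Neveu. The idea of reducing the ergodic case to powers of a monotone sequence is from [Akc26]. Our contribution is the constant.

*Proof of Corollary 1.4.* Let $q=r/(r-1)$. For any positive semidefinite chain $(A_t)$, Theorem 1.1 gives a $U\succeq A_t^q$ with $\operatorname{Tr}U\le\lceil q\rceil\operatorname{Tr}A_T^q$. Bernoulli's inequality gives $\lceil q\rceil^{1/r}\le(1+q)^{1-1/q}\le q$. By operator monotonicity, $V=U^{1/r}$ satisfies
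$$V\succeq A_t^{q-1}\ \text{ for all }t,\qquad\|V\|_r\le q\|A_T\|_q^{q-1}.\tag{8}$$

By convex duality, it suffices to show that $\sum_t\langle Y_t,X_t\rangle\le q^2\|X\|_r$ whenever $Y_t\succeq0$ and $\|\sum_tY_t\|_q\le1$. Put $A_0=0$, and define two sequences as follows.

- In case 1, let $B_t=Y_t$ and $A_t=A_{t-1}+\mathcal E_tB_t$.
- In case 2, let $B_t=\sum_{s>T-t}Y_s/s$ and $A_t=S^*A_{t-1}+B_t$.

In both cases $(A_t)$ is a chain. In case 2 this follows by induction, since $(B_t)$ increases and $S^*$ preserves positivity. In both cases we also have
$$\sum_tB_t=\sum_tY_t,\qquad\langle A_T,X\rangle=\sum_t\langle Y_t,X_t\rangle.$$

Convexity of $A\mapsto\operatorname{Tr}A^q$ gives
$$\operatorname{Tr}A_t^q-\operatorname{Tr}A_{t-1}^q\le q\langle A_t^{q-1},B_t\rangle.$$
Case 1 uses here that $\mathcal E_t$ fixes $A_t^{q-1}$, and case 2 uses that $\|S^*A_{t-1}\|_q\le\|A_{t-1}\|_q$. Summing over $t$ and applying (8),
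$$\|A_T\|_q^q\le q\Big\langle V,\sum_tY_t\Big\rangle\le q^2\|A_T\|_q^{q-1}.$$
So $\|A_T\|_q\le q^2$, and Hölder's inequality gives $\langle A_T,X\rangle\le q^2\|X\|_r$. ∎
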